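# On a Simpler Proof of the Existence of Simpler Models

Claude

*Autonomous unpublished manuscript*

A simple model is worth searching for when there is reason to believe that an accurate one exists. Semenova, Rudin, and Parr supply such a reason: if a simple class covers a large Rashomon set, then many of its members are accurate and generalize well. How little machinery does this guarantee need? Written out in full, the known proof uses a concentration inequality proved by induction, symmetrization with a second sample, and a contraction inequality proved by another induction. We replace these three stages with one induction, driven by a four-line inequality about a single data point. The proof is self-contained and gives the same number of models, the same generalization bound, and the same confidence. The printed theorem needs care in two places, where a literal reading is false. We give a counterexample for each and prove the sharp corrected statement, which includes the version that its authors describe in words.

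## 1 Introduction

Many models can fit one data set almost equally well, and together they form its *Rashomon set*. The main existence result of Semenova, Rudin, and Parr [15, Theorem 7] counts the simple models that such a set provides. If each of its members is within $\delta$ of a simpler class $\mathcal F_1$, then there are at least as many accurate models in $\mathcal F_1$ as the $2\delta$-packing number of the set. Each of them obeys a generalization bound that involves only the complexity of $\mathcal F_1$.

The count follows from the triangle inequality. The work lies in the generalization bound, because the models are selected after seeing the data. For this step, [15] cites Bartlett and Mendelson [2]. We prove it instead, so the relevant comparison is with the simplest complete proof we know. That is the textbook one [10, 16], summarized in Table 1.

Our argument rests on one observation: *inside an expected supremum, the centered loss at one data point can be exchanged directly for a randomly signed prediction.* Making this exchange one point at a time leads from the Rademacher complexity to the largest generalization gap through steps that are bounded and have nonpositive mean. The tail bound follows from the same steps.

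**Table 1:** What each complete proof of the generalization bound uses.

| Ingredient | Textbook proof | This proof |
|---|---|---|
| Hoeffding's lemma | yes | yes |
| Inequality for one coordinate | yes | yes |
| Inductions over the sample | two | one |
| Second sample and sign-swapping argument | yes | no |
| Intermediate bounds on the expected gap and on the complexity of the loss class | yes | no |

This note makes two contributions: (i) We prove the existence theorem with a single induction and no loss in the constants. (ii) We determine what its statement must say. The simple models lie in the original Rashomon set when the packing balls do. In general, the Rashomon parameter must grow by $K\delta$, where $K$ is the Lipschitz constant of the loss. The Lipschitz condition must also apply to predictions.

## 2 Related Work

Our proof draws on three lines of work.

**Rashomon sets:** The Rashomon effect was named by Breiman [4]. The existence theorem and its counting argument are due to Semenova et al. [15], and we keep that counting argument. Rudin et al. [14] later explain it in terms of balls lying in the Rashomon set. Fox et al. [5] obtain simpler models from the shape and location of the set for particular model classes, which is a different kind of guarantee.

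**Rademacher bounds:** The textbook proof combines bounded differences [8], symmetrization, and contraction. The last two lines of our Lemma 5 take a supremum over pairs of models and drop an absolute value by symmetry. This device comes from the short proof of contraction by Meir and Zhang [9]; see also [16, Lemma 26.9]. Maurer and Pontil [7] interleave sign swaps and a Gaussian contraction step in one induction, for nonlinear statistics. They keep the second sample and apply bounded differences separately. Our exponential moment calculation is that of Hoeffding [6] and Azuma [1], with the proof of Hoeffding's lemma found in [3].

**Potentials in online learning:** The closest precedent is the relaxation method of Rakhlin, Shamir, and Sridharan [11], which builds on sequential symmetrization [13]. Their potentials combine past losses with randomly signed future terms, including signed predictions scaled by twice the Lipschitz constant. They also split the remaining terms in half, as we do. Our $V_k$ is a centered, i.i.d. version of their potential. They use it to bound regret, and they justify each step with an independent copy. Rakhlin and Sridharan [12] convert regret inequalities into tail bounds. What we add is an exchange step that needs no independent copy, and its use to obtain the whole i.i.d. bound in one pass. We have not seen this arrangement elsewhere.

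## 3 Definitions and Notation

We use the notation of [15]. The points $z_i=(x_i,y_i)$, $i=1,\dots,n$, are independent draws from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subset\mathbb R$ is bounded. The nonempty hypothesis spaces $\mathcal F_1\subset\mathcal F_2$ consist of functions $\mathcal X\to\mathcal Y$ and do not depend on the data. The loss is $l(f,z)=\phi(f(x),y)\in[0,b]$, with $b>0$. The true and empirical risks are

$$L(f)=\mathbb E\,l(f,z),\qquad \hat L(f)=\frac1n\sum_{i=1}^n l(f,z_i).$$

The *Rashomon set* with parameter $\theta\ge 0$ is

$$\hat R_{set}(\mathcal F,\theta)=\Big\{f\in\mathcal F:\ \hat L(f)\le\inf_{g\in\mathcal F}\hat L(g)+\theta\Big\}.$$

With independent uniform signs $\sigma_i\in\{-1,1\}$, independent of the data, the *Rademacher complexity* is

$$R_n(\mathcal F)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_if(x_i).$$

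Conventions that include an absolute value give a larger quantity, so our bound holds for them too. As usual, suprema are assumed measurable, which is automatic for countable $\mathcal F_1$.

Distances between models are measured in a $p$-norm, and $B_\delta(\xi)=\{f\in\mathcal F_2:\|f-\xi\|_p\le\delta\}$. A *$2\delta$-packing* of a set $A$ is a finite subset whose pairwise distances exceed $2\delta$. The *packing number* $\mathcal B(A,2\delta)$ is the supremum of the sizes of these subsets.

**Definition 1 (Lipschitz loss).** The loss is *$K$-Lipschitz* if, for all $z=(x,y)$,

$$|l(f,z)-l(g,z)|\le K\|f-g\|_p\qquad\text{for } f,g\in\mathcal F_2,\tag{1}$$

$$|\phi(u,y)-\phi(v,y)|\le K|u-v|\qquad\text{for } u,v\in\mathcal Y.\tag{2}$$

In [15], inequality (1) is imposed on an ambient space $\mathcal F=\{f:\mathcal X\to\mathcal Y\}$. Condition (2) is its special case for constant functions, when the norm is scaled so that $\|1\|_p=1$. It is also the hypothesis of the standard bound invoked there. For the supremum norm, (2) implies (1).

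## 4 Simpler Models: Existence and Generalization

There are two questions to answer. What does a cover of the Rashomon set guarantee? And could the guarantee be stated more strongly? We take them in turn.

### 4.1 A Covered Rashomon Set Yields Many Simple Models That Generalize

**Theorem 2 (Many simpler models exist; cf. [15, Theorem 7]).** *Let the loss be $K$-Lipschitz with values in $[0,b]$, let $\theta,\delta\ge0$, and let $0<\epsilon<1$. With probability greater than $1-\epsilon$ over the sample, the following holds.*

*Suppose every model of $\hat R_{set}(\mathcal F_2,\theta)$ is within distance $\delta$ of some model of $\mathcal F_1$. Then, for every $2\delta$-packing $\xi_1,\dots,\xi_B$ of $\hat R_{set}(\mathcal F_2,\theta)$, there are distinct models $\bar f_1,\dots,\bar f_B\in\mathcal F_1$ such that, for each $i$:*

1. *$\bar f_i\in\hat R_{set}(\mathcal F_2,\theta+K\delta)$. If the ball $B_\delta(\xi_i)$ lies in $\hat R_{set}(\mathcal F_2,\theta)$, then $\bar f_i\in\hat R_{set}(\mathcal F_2,\theta)$.*
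2. $\displaystyle |L(\bar f_i)-\hat L(\bar f_i)|\le 2KR_n(\mathcal F_1)+b\sqrt{\frac{\log(2/\epsilon)}{2n}}.$

A largest packing gives $\mathcal B(\hat R_{set}(\mathcal F_2,\theta),2\delta)$ models. If that number is infinite, then infinitely many models of $\mathcal F_1\cap\hat R_{set}(\mathcal F_2,\theta+K\delta)$ satisfy the bound.

The proof is in Appendix A. It starts from the Rademacher sum and replaces each term $2K\sigma_kf(x_k)$ by $L(f)-l(f,z_k)$ as the point $z_k$ is revealed. On average, no replacement raises the supremum, and the value of $z_k$ can move it by at most $b$.

### 4.2 The Statement Cannot Be Read More Strongly

The theorem printed in [15] places the simple models in $\hat R_{set}(\mathcal F,\theta)$, with $\mathcal F$ unspecified and $\theta$ unchanged. The text introducing it, like the account in [14], has whole balls inside the Rashomon set. Theorem 2 proves that version with $\theta$ unchanged. However, the formal definition of a packing constrains only the centers, and under that definition the printed claim is false.

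**Proposition 3 (The allowance $K\delta$ is needed in full).** *There is a problem satisfying the hypotheses of Theorem 2, with $K\delta>0$ and packing number $2$, that has the following property. For every sample, every $\mathcal F\supset\mathcal F_1$, and every $0\le\theta'<\theta+K\delta$, the set $\hat R_{set}(\mathcal F,\theta')$ contains only one model of $\mathcal F_1$.*

One might also read the Lipschitz assumption as applying only to members of $\mathcal F_2$. That reading fails too.

**Proposition 4 (The loss must be Lipschitz in the prediction).** *If (1) is assumed without (2), then part 2 of Theorem 2 can fail with probability one.*

Both examples are in Appendix B. Without (2), our proof still gives Theorem 2 with the Rademacher complexity of the loss class in place of $KR_n(\mathcal F_1)$, as explained at the end of Appendix A.

## 5 Conclusion and Implications

The existence of many simple, accurate models that generalize follows from the triangle inequality, Hoeffding's lemma, and one exchange inequality. The probabilistic part of the proof does not involve Rashomon sets, so it also shortens the proof of the standard Rademacher bound for Lipschitz losses.

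A practitioner who has a $\delta$-cover of the Rashomon set at level $\theta$ should search for simple models at level $\theta+K\delta$. A search at any lower level may return fewer models than the packing number.

## Appendix A: Proof of Theorem 2 via Lemma 5

All suprema in this appendix range over $\mathcal F_1$.

**Lemma 5 (Exchanging one point).** *Let $z=(x,y)\sim\mathcal D$, and let $\sigma$ be an independent uniform sign. If (2) holds, then for every bounded $a:\mathcal F_1\to\mathbb R$,*

$$\mathbb E\sup_f\big[a(f)+L(f)-l(f,z)\big]\le\mathbb E\sup_f\big[a(f)+2K\sigma f(x)\big].$$

*Proof:*

$$
\begin{aligned}
\mathbb E\sup_f\big[a(f)+L(f)-l(f,z)\big]
&\le \sup_f\Big[\tfrac{a(f)}2+L(f)\Big]+\mathbb E\sup_g\Big[\tfrac{a(g)}2-l(g,z)\Big]\\
&\le \mathbb E\sup_{f,g}\Big[\tfrac{a(f)+a(g)}2+l(f,z)-l(g,z)\Big]\\
&\le \mathbb E\sup_{f,g}\Big[\tfrac{a(f)+a(g)}2+Kf(x)-Kg(x)\Big]\\
&=\mathbb E\sup_f\big[a(f)+2K\sigma f(x)\big].
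\end{aligned}
$$

The first line splits the supremum. The second uses $L(f)=\mathbb E\,l(f,z)$ and $\sup\mathbb E\le\mathbb E\sup$. In the third, (2) bounds the loss difference by $K|f(x)-g(x)|$, and the absolute value can be dropped because $f$ and $g$ may be interchanged. In the fourth, the supremum over $f$ is the contribution of $\sigma=1$, and the supremum over $g$ is that of $\sigma=-1$. ∎

Recall that Theorem 2 asks for $B$ distinct simple models that are accurate (part 1) and generalize (part 2).

*Proof of Theorem 2:*

**Existence.** Choose $\bar f_i\in\mathcal F_1\cap B_\delta(\xi_i)$. These models are distinct, since $\bar f_i=\bar f_j$ would give $\|\xi_i-\xi_j\|_p\le2\delta$. By (1), $\hat L(\bar f_i)\le\hat L(\xi_i)+K\delta$. Both claims of part 1 follow.

**Generalization.** For $k=0,\dots,n$, define a function of $z_1,\dots,z_k$ by

$$V_k=\mathbb E_{>k}\,\sup_f\Big[\sum_{i\le k}\big(L(f)-l(f,z_i)\big)+2K\sum_{i>k}\sigma_if(x_i)\Big],$$

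where $\mathbb E_{>k}$ averages over $(z_i,\sigma_i)_{i>k}$. Thus

$$V_0=2KnR_n(\mathcal F_1),\qquad V_n=n\sup_f\big[L(f)-\hat L(f)\big].$$

Fix $k\ge1$ and $z_1,\dots,z_{k-1}$. As a function of $z_k$, the quantity $V_k$ has two properties.

- Its mean is at most $V_{k-1}$. To see this, apply Lemma 5 with $a(f)$ equal to the sum of the terms with $i\ne k$, and then take $\mathbb E_{>k}$.
- Its values lie in an interval of length $b$, since changing $z_k$ changes the bracket by at most $b$ for every $f$.

We now use Hoeffding's lemma, with its proof. Let $\psi(\lambda)=\log\mathbb E_{z_k}e^{\lambda V_k}$, so that $\psi(0)=0$ and $\psi'(0)\le V_{k-1}$. The value $\psi''(\lambda)$ is the variance of $V_k$ when the law of $z_k$ is reweighted in proportion to $e^{\lambda V_k}$. It is at most $b^2/4$, because $V_k$ stays within $b/2$ of the midpoint of its interval. Hence, for $\lambda>0$,

$$\mathbb E_{z_k}e^{\lambda V_k}\le e^{\lambda V_{k-1}+\lambda^2b^2/8},\qquad\text{and by induction}\qquad \mathbb E\,e^{\lambda(V_n-V_0)}\le e^{n\lambda^2b^2/8}.$$

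Take $t=b\sqrt{\log(2/\epsilon)/(2n)}$ and $\lambda=4t/b^2$. Since $\mathbf 1[s>0]<e^{\lambda s}$ for all real $s$,

$$P\Big(\sup_f\big[L(f)-\hat L(f)\big]>2KR_n(\mathcal F_1)+t\Big)=P(V_n-V_0>nt)<e^{n\lambda^2b^2/8-\lambda nt}=\frac\epsilon2.$$

The loss $b-l$ also takes values in $[0,b]$ and satisfies (2), so the same bound holds for $\hat L-L$. Therefore, with probability greater than $1-\epsilon$, the inequality in part 2 holds for all models of $\mathcal F_1$ at once, and in particular for the $\bar f_i$. ∎

**When (2) is not assumed.** Write $l(f,z)$ in place of $Kf(x)$ in Lemma 5 and in $V_k$. The third line of the lemma becomes an identity, and the rest of the argument is unchanged. This gives part 2 with $KR_n(\mathcal F_1)$ replaced by $\frac1n\mathbb E\sup_f\sum_i\sigma_il(f,z_i)$. That quantity is the same for $l$ and $b-l$, because the signs are symmetric.

## Appendix B: Proofs for Section 4.2

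### B.1 Proof of Proposition 3

*Proof:* Let $\mathcal X$ be a single point, so that models are numbers in $\mathcal Y=[0,4]$ with the usual distance. Let $y=0$ always, and let $\phi(u,y)=|u-y|$. Then $K=1$ and $\hat L(u)=u$. Take

$$\mathcal F_1=\{0,4\},\qquad\mathcal F_2=\{0,3,4\},\qquad\theta=3,\qquad\delta=1.$$

The Rashomon set is $\{0,3\}$. It is a $2\delta$-packing of itself, and each of its members is within $\delta$ of $\mathcal F_1$. In any $\mathcal F\supset\mathcal F_1$, the smallest empirical risk is $0$. Thus the model $4$ belongs to $\hat R_{set}(\mathcal F,\theta')$ only when $\theta'\ge4=\theta+K\delta$. ∎

### B.2 Proof of Proposition 4

*Proof:* Let $n=12$, $\epsilon=\frac12$, $\mathcal X=\{\pm1,\dots,\pm24\}$, and $\mathcal Y=[0,1]$. Draw $x$ uniformly from $\{1,\dots,24\}$, set $y=0$, and use $\phi(u,y)=\mathbf 1[u\ne y]$. For each $A\subset\{1,\dots,24\}$, define

$$f_A(j)=\tfrac18\,\mathbf 1[j\in A],\qquad f_A(-j)=\mathbf 1[j\in A],\qquad j=1,\dots,24.$$

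Let $\mathcal F_1=\mathcal F_2$ consist of these models. Distinct models are at distance $1$ in the supremum norm, so (1) holds with $K=b=1$. With $\theta=1$ and $\delta=\frac14$, the whole class is a $2\delta$-packing of the Rashomon set, so part 2 would apply to every $f_A$. Since $R_n(\mathcal F_1)\le\frac18$, it would give

$$|L(f_A)-\hat L(f_A)|\le\frac14+\sqrt{\frac{\log4}{24}}<\frac12.$$

However, for any sample, let $A$ be the set of points of $\{1,\dots,24\}$ that were not drawn. Then $\hat L(f_A)=0$ and $L(f_A)\ge\frac12$. ∎
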